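# Finite-time stress singularities in the volume-controlled level-set flow of planar $C^{1,\alpha}$ designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level-set methods for topology optimization often move the interface with the $H^1$ gradient of the objective, projected so that the volume is conserved. Their analysis assumes that this velocity remains Lipschitz continuous. We show that the assumption can fail for compliance minimization in plane elasticity, with a sharp interior interface between the material and the ersatz material. The flow is locally well posed in $C^{1,\alpha}$ for every $\alpha\in(0,1)$. Suppose that the first Lamé parameter is nonnegative and the ersatz ratio is at most $1/5$, and take any smooth design whose interface carries some shear traction. For every $T>0$ and all sufficiently small $\alpha$, we construct a design within $O(\alpha)$ of it in $C^{1,\alpha}$ from which the flow breaks down by time $T$. This design has the same volume, and its interface stress is bounded independently of $\alpha$. The compliance decreases along the flow, yet the interface develops a kink at which the stress is infinite. Breakdown from smooth designs is not proved, but smooth designs are shown to undergo arbitrarily large stress amplification within time $T$.

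## 1. Introduction

The level-set method is one of the standard tools of structural topology optimization [1, 2]. It represents a design implicitly, fills the holes with a weak ersatz material, and transports the interface along a descent direction. The shape derivative is concentrated on the interface, so it is usually extended and regularized by solving an elliptic problem in the design domain [3, 4, 5]. Constraints can be imposed by projection in the same inner product [6].

Gong, Zhang and Zhu [7] recently combined the vector $H^1$ extension and the volume constraint in one saddle-point problem, and estimated the volume drift over one transport step. Their continuous estimate assumes that the velocity lies in $W^{1,\infty}$, and their discrete estimate depends exponentially on its Lipschitz constant. They point out that this regularity does not follow from the saddle-point problem alone. Error estimates for other shape gradient flows likewise assume a regular exact solution [8, 9]. The $W^{1,\infty}$ descent method of [10] avoids the issue by building the bound into the metric. For the $H^1$ method the basic question remains: does the evolution that the algorithm is meant to follow exist for all time?

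There are good reasons to expect so. The flow lowers the compliance, and it adds material where the stress is high. Moreover, if the shape gradient density is replaced by a constant, the flow is, up to lower-order terms, the aggregation patch equation. For that equation, Bertozzi, Garnett, Laurent and Verdera [11] proved that $C^{1,\alpha}$ boundaries remain $C^{1,\alpha}$ for all time and for every $\alpha\in(0,1)$, as is the case for vortex patches [12, 13].

We prove that the answer is nevertheless negative in the class $C^{1,\alpha}$. A small protrusion of material into a hole raises the shear traction at its tip. The higher traction steepens the protrusion faster than the regularized velocity flattens it. These gains multiply from one length scale to the next, and infinitely many scales are reached in finite time.

Several ingredients have earlier sources. The use of a small Hölder exponent, which makes the interaction of distant scales dominate, is due to Elgindi [14] for the Euler equations. The accumulation of strain over scales is central in Kiselev and Šverák [15]. Stress singularities at a given wedge go back to Williams [16], and the roughening instability of elastic interfaces is studied in [17]. We also use the Stroh formulation of elasticity [18] and Cauchy integrals for first-order elliptic systems [19]. We are not aware of an earlier breakdown result for the flow considered here.

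The main contributions are the following.

- We prove local well-posedness of the sharp-interface, volume-controlled compliance flow in the plane, for interior interfaces of class $C^{1,\alpha}$.
- For $\lambda_L\ge0$, ersatz ratio $\eta\le1/5$ and small $\alpha$, we prove that breakdown occurs arbitrarily soon and arbitrarily close to every smooth design with nonzero shear traction. No symmetry is assumed, and the planar parameters $\lambda_L=1$, $\mu_L=8$, $\eta=10^{-4}$ of [7] are covered.
- We describe the singularity of these solutions, and show that no convergent discretization of them can have uniformly Lipschitz velocities up to the singular time.

Section 2 introduces the flow and states the results. Section 3 expands the state and the velocity near a nearly flat point of the interface. Section 4 proves the breakdown, and Section 5 contains concluding remarks. Two algebraic derivations are given in the Appendix.

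## 2. Volume-controlled level-set flow for compliance minimization

### 2.1. Compliance minimization with an ersatz material

Let $D\subset\mathbb R^2\simeq\mathbb C$ be a bounded Lipschitz domain. It is clamped on a part $\partial D_D$ of positive length and loaded by a traction $g_s\in[L^2(\partial D_N)]^2$ on a disjoint part. A *design* is an open set $\Omega\subset D$ whose interface $\Gamma=D\cap\partial\Omega$ is a nonempty finite union of disjoint closed curves in $D$, with $\Omega$ on one side of each.

Let $M_\eta=1$ in $\Omega$ and $M_\eta=\eta\in(0,1)$ elsewhere. The displacement $u\in[H^1_{\partial D_D}(D)]^2$ solves

$$
\int_D\sigma:\varepsilon(v)\,dx=\int_{\partial D_N}g_s\cdot v\,ds\quad\forall v\in[H^1_{\partial D_D}(D)]^2,\qquad
\sigma=M_\eta\big(2\mu_L\varepsilon(u)+\lambda_L\operatorname{tr}\varepsilon(u)\,I\big).
$$

The compliance is $J=\int_D\sigma:\varepsilon(u)\,dx$. Throughout, $\mu_L>0$ and $\lambda_L\ge0$, and we set

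$$
\kappa=\frac{\lambda_L+3\mu_L}{\lambda_L+\mu_L}\in(1,3],\qquad E'=\frac{8\mu_L}{\kappa+1}.
$$

Orient $\Gamma$ with the material on its right. Its unit tangent is $\mathbf t=e^{i\vartheta}$, and $\mathbf n=i\mathbf t$ is the outward normal of $\Omega$. The four quantities

$$
\varphi=(e,\omega,\tau,s):=(\mathbf t\cdot\partial_{\mathbf t}u,\ \mathbf n\cdot\partial_{\mathbf t}u,\ \mathbf t\cdot\sigma\mathbf n,\ \mathbf n\cdot\sigma\mathbf n)
$$

are continuous across $\Gamma$. We call $\tau$ the *shear traction*. The shape derivative is (see [20] and the Appendix)

$$
dJ(\Omega;W)=-\int_\Gamma g\,W\cdot\mathbf n\,ds,\qquad g=c_ee^2+c_ss^2+c_\tau\tau^2,\tag{2.1}
$$

where

$$
c_e=(1-\eta)E',\qquad c_s=\frac{1-\eta}{\eta(\lambda_L+2\mu_L)},\qquad c_\tau=\frac{1-\eta}{\eta\mu_L}.
$$

For fixed $\eta$, the density $g$ is comparable to $|\sigma|^2$ on either side of $\Gamma$.

### 2.2. The volume-controlled flow

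Let $\mathbf H$ be a closed subspace of $[H^1(D)]^2$ containing $[H^1_0(D)]^2$, and let $a(V,W)=\int_D(\nabla V:\nabla W+V\cdot W)\,dx$. The velocity and the multiplier $(V,\ell)\in\mathbf H\times\mathbb R$ solve

$$
a(V,W)=\int_\Gamma(g-\ell)\,W\cdot\mathbf n\,ds\quad\forall W\in\mathbf H,\qquad\int_\Gamma V\cdot\mathbf n\,ds=0.\tag{2.2}
$$

This is the saddle-point problem of [7] with the smoothed Heaviside function replaced by the exact one.

Parametrize $\Gamma$ by an embedding $z:\Sigma\to D$, where $\Sigma$ is a finite union of circles. Under the transport equation $\partial_t\phi+V\cdot\nabla\phi=0$, the zero level set moves by

$$
\partial_tz=V\circ z.\tag{2.3}
$$

We also need a weighted class of curves. Fix a point of $\Sigma$ and a local coordinate $\xi$ centered there. For a function $f$ of one real variable put

$$
I_R=\{R/2\le|x|\le2R\},\qquad
\operatorname{osc}_Rf=R^{1/2}\sup_{x,x'\in I_R}\frac{|f(x)-f(x')|}{|x-x'|^{1/2}}.
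$$

Note that $I_R$ contains points on both sides of the origin. For $\alpha<1/2$, let $C^\alpha_w\subset C^\alpha(\Sigma)$ consist of the functions that are $C^{1/2}$ away from $\xi=0$ and satisfy $\sup_{R\le1}R^{-\alpha}\operatorname{osc}_Rf<\infty$. We write $z\in C^{1,\alpha}_w$ if $\partial_\xi z\in C^\alpha_w$.

We use the Schauder estimate for transmission problems in the following standard form; see [21, 22].

**(S)** Let $v\in H^1$ solve $\operatorname{div}(\mathbb A\nabla v)=\operatorname{div}F+f_0+h\delta_\Gamma$ in a disc cut by a $C^{1,\beta}$ arc $\Gamma$, where $0<\beta<1$. Assume that $\mathbb A$ satisfies Gårding's inequality, that $\mathbb A$ and $F$ are $C^\beta$ on each side of $\Gamma$, that $h\in C^\beta(\Gamma)$, and that $f_0$ is bounded. Then, in any smaller disc, $\nabla v$ is $C^\beta$ up to $\Gamma$ from each side. Its norm is controlled by the data and $\|v\|_{L^2}$.

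**Theorem 2.1 (Local well-posedness).** *Let $0<\alpha<1$. For every $C^{1,\alpha}$ design, (2.3) has a unique maximal solution $z\in C^1([0,T^*);C^{1,\alpha})$, and*

$$
|\Omega_t|=|\Omega_0|,\qquad \frac{d}{dt}J(\Omega_t)=-a(V,V).
$$

*The solution depends continuously on the initial design. The one-sided traces of $\nabla u$ and $\nabla V$, pulled back to $\Sigma$, depend continuously on $z$ in $C^\alpha$. For $\alpha<1/2$, the same statements hold in $C^{1,\alpha}_w$ and $C^\alpha_w$.*

*Proof.* Fix an embedding $z_0$ with image $\Gamma_0$. Let $\mathcal Y$ be the Banach algebra of functions on a neighborhood of $\Gamma_0$ that are $C^\alpha$ on each side. In the weighted case we also require that their piecewise $C^{1/2}$ seminorms on $\{R\le|x-z_0(0)|\le2R\}$ be $O(R^{\alpha-1/2})$.

For a mollifier $\varrho$, the formula $f\mapsto\int f(x_1-x_2y)\varrho(y)\,dy$ extends a function with $f'\in C^\alpha$ (or $C^\alpha_w$) from a line to a function with gradient in $\mathcal Y$. We use it first to flatten $\Gamma_0$ locally, and then to extend $z-z_0$. For $z$ near $z_0$ this gives a diffeomorphism $\Theta_z$ of $D$ with $\Theta_z\circ z_0=z$. It is affine in $z$, has gradient in $\mathcal Y$, and equals the identity away from $\Gamma_0$.

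For the elasticity and velocity operators at $z_0$, data in $\mathcal Y$ produce solutions with gradient in $\mathcal Y$. In the unweighted case this is (S). In the weighted case, flatten $\Gamma_0$ and subtract from the solution its continuous, piecewise affine Taylor polynomial at $z_0(0)$. By (S) with exponent $\alpha$, the difference has gradient $O(R^\alpha)$ on the annulus of radius $R$. Its data are $O(R^\alpha)$ there in the scale-invariant $C^{1/2}$ norm. The rescaled estimate (S) with exponent $1/2$ gives the claim.

Now pull the equations back by $\Theta_z$. Their coefficients are analytic functions of $\nabla\Theta_z\in\mathcal Y$. A Neumann series shows that the pulled-back gradient of $u$, and hence $g\circ z$, depends analytically on $z$. The same then holds for the Riesz representatives $V_g$ and $V_1$ of $W\mapsto\int_\Gamma gW\cdot\mathbf n$ and $W\mapsto\int_\Gamma W\cdot\mathbf n$. Since

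$$
V=V_g-\ell V_1,\qquad \ell=a(V_g,V_1)/a(V_1,V_1),\tag{2.4}
$$

the right-hand side of (2.3) is locally Lipschitz, and Picard's theorem applies. The two identities follow from (2.1) and (2.2). $\square$

### 2.3. Finite-time breakdown

**Theorem 2.2 (Formation of a stress singularity).** *Let $\lambda_L\ge0$ and $0<\eta\le1/5$. Let $\hat z$ be a $C^\infty$ design whose shear traction does not vanish identically, and let $T>0$. There are $\alpha_0,c,C>0$ such that the following holds for every $\alpha\in(0,\alpha_0)$.*

*There is a $C^{1,\alpha}$ design $z_0$, smooth except at one point $\xi=0$ and with the same volume as $\hat z$, such that*

$$
\|z_0-\hat z\|_{C^{1,\alpha}}\le C\alpha,\qquad \max_{\Gamma_0}g\le C,\qquad T^*\le T.
$$

*The solution has the following properties.*

*(a) We have $\|V\|_{H^1(D)}+|\ell|\le C$ on $[0,T^*)$. For every open set $U\Subset D$ containing all the interfaces $\Gamma_t$,*

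$$
\int_0^{T^*}\max_{\Gamma_t}g\,dt=\int_0^{T^*}\|\nabla V\|_{L^\infty(U)}\,dt=\infty.
$$

*(b) As $t\uparrow T^*$, $z(\cdot,t)$ converges uniformly, and in $C^1$ away from $\xi=0$, to an injective map $z^*:\Sigma\to D$. The limit has a kink, in the sense that its tangent angle satisfies*

$$
c\alpha\le\vartheta(-\xi)-\vartheta(\xi)\le C\alpha\qquad\text{for all sufficiently small }\xi>0.
$$

*(c) The shear traction of the limit design satisfies $|\tau(z^*(\xi))|\ge|z^*(\xi)-z^*(0)|^{-c\alpha}$ for all sufficiently small $\xi>0$.*

The hypothesis on $\hat z$ excludes only those designs for which the traction is normal at every point of the interface.

**Corollary 2.3 (Smooth designs and discretizations).** *In the setting of Theorem 2.2:*

*(i) For every $M$ there is a $C^\infty$ design with $\max_{\Gamma_0}g\le2C$ whose solution satisfies $\max_{\Gamma_t}g>M$ at some time $t<T$. These designs are bounded in $C^{1,\alpha}$ independently of $M$.*

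*(ii) If approximate velocities $V_h$ converge to $V$ in distributions on $D\times(0,T^*)$, then $\int_0^{T^*}\|\nabla V_h\|_{L^\infty(U)}\,dt\to\infty$.*

*Proof.* For (i), use (a) to choose $t<T^*$ with $\max_{\Gamma_t}g>M$. Mollifications of $z_0$ are bounded in $C^{1,\alpha}$ and converge in $C^{1,\alpha/2}$. Theorem 2.1 with exponent $\alpha/2$ gives the claim. Part (ii) follows from (a), because the $L^1_tL^\infty_x$ norm is lower semicontinuous under convergence in distributions. $\square$

## 3. Estimates near a nearly flat point

### 3.1. Initial design and bootstrap assumptions

Choose the origin of $\xi$ at a point where the shear traction of $\hat z$ is nonzero. Changing the sign of the load does not affect the flow, so we take this traction to be positive.

A dilation only changes the coefficient of the zero-order term in $a$. We may therefore assume that $\xi\in[-6,6]$ is arc length on $\hat z$ and that $|\hat\vartheta|\le1/100$ there. We may also assume that $\partial D$ and the curve outside $\{|\xi|<4\}$ are at distance more than $7/2$ from $\hat z(0)$.

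Let $\bar m=L\alpha$, where $L\ge1$ will be chosen later. Set

$$
\vartheta_0(\xi)=\hat\vartheta(\xi)-\bar m\,|\xi|^\alpha\operatorname{sgn}\xi,\qquad
z_0(\xi)=\hat z(\xi)+\chi(\xi)\int_0^\xi\big(e^{i\vartheta_0}-e^{i\hat\vartheta}\big)\,d\xi'.
$$

Here $\chi$ is a smooth cutoff, equal to $1$ on $[-5,5]$ and supported in $(-6,6)$. We restore the volume by a smooth displacement of size $O(\bar m)$ supported in $5<\xi<6$. Then $z_0\in C^{1,\alpha}_w$ and $\|z_0-\hat z\|_{C^{1,\alpha}}\le C\bar m$. From now on, $z$ is the maximal solution in $C^{1,\alpha}_w$ and $T^*$ is its existence time.

Put $X=(\sqrt{c_e}\,e,\sqrt{c_s}\,s,\sqrt{c_\tau}\,\tau)$, so that $g=|X|^2$. The response of $X$ to a bending of the interface will be described by the symmetric matrix

$$
B=\frac{1-\eta}{(\kappa+\eta)(1+\kappa\eta)}
\begin{pmatrix}
-2\kappa(1+\eta)&\sqrt{2\eta(\kappa-1)^3}&0\\
\sqrt{2\eta(\kappa-1)^3}&(\kappa-1)(1+\eta)&0\\
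0&0&(\kappa+1)(1+\eta)
\end{pmatrix}.
$$

The entry $b=B_{33}$ is strictly larger than the other two eigenvalues. Indeed, this amounts to $(3\kappa+1)(1+\eta)^2>\eta(\kappa-1)^3$, which holds for $1<\kappa\le3$. Moreover,

$$
b=\frac{1-\eta^2}{\eta(\kappa+1)+(1-\eta)^2\kappa/(\kappa+1)}\ge\frac34,\qquad\text{so}\qquad 2b^2>1.\tag{3.1}
$$

The bound holds because $b$ decreases in $\kappa$ and in $\eta$, and equals $3/4$ at $\kappa=3$, $\eta=1/5$.

Regard $V$ as a complex function. Let $P$ and $Q$ be the averages of the two traces on $\Gamma$ of the Wirtinger derivatives $\partial V$ and $\bar\partial V$. Differentiating (2.3) gives

$$
\partial_t\log\partial_\xi z=w:=P+Qe^{-2i\vartheta},\qquad \partial_t\vartheta=\operatorname{Im}w.\tag{3.2}
$$

For $0<\xi\le1$ define

$$
q=X\cdot BX-2\operatorname{Re}\big(Qe^{-2i\vartheta}\big),\qquad
\Phi(\xi,t)=\int_0^tq(\xi,t')\,dt',\qquad
m(\xi,t)=\bar m\,\xi^\alpha e^{\Phi(\xi,t)}.\tag{3.3}
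$$

We shall see that $m$ is the slope of the protrusion at scale $\xi$, and that $q$ is its growth rate.

In the rest of this section we fix a time $t<T^*$ and a small $\delta\ge\bar m$. We assume that, for all $0<\xi\le1$,

- **(B1)** $m(\xi)\le\delta$, $\;|\Phi(1)|\le\delta$, and $|\Phi(\xi')-\Phi(\xi)|\le\delta$ for $\xi/2\le\xi'\le\xi$;
- **(B2)** $\operatorname{osc}_\xi\log(\partial_\xi z/\partial_\xi z_0)\le\delta$;
- **(B3)** $\operatorname{osc}_\xi\big(\vartheta-e^{\Phi(\xi)}\vartheta_0\big)\le\delta m(\xi)+\xi^{1/16}$, where $e^{\Phi(\xi)}$ is a constant factor;
- **(B4)** $\|z-z_0\|_{L^\infty(\Sigma)}+\|z-z_0\|_{C^{1,1/2}(\Sigma\setminus(-1/2,1/2))}\le\delta$.

The constants $c$, $C$ and those implicit in $\lesssim$ and $O(\cdot)$ depend on $\hat z$ and the data of the problem. **They do not depend on $\delta$, $\alpha$, $L$, $\xi$ or $t$.** Each lemma below holds for all sufficiently small $\delta$.

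### 3.2. Weighted seminorms and Cauchy integrals

Let $x=x(\xi)$ be signed arc length on the current interface, measured from the *tip* $z(0,t)$. We regard functions on the arc $|x|\le4$ as functions of either $x$ or $\xi$. Fix $\xi\in(0,1]$ and write

$$
r=x(\xi),\qquad r'=x(\xi/2),\qquad m=m(\xi),\qquad \Lambda=1+|\varphi(r)|,
$$

$$
\nu=m+\xi^{1/16},\qquad \tilde\nu=\delta m+\xi^{1/16}.
$$

By (B1), $\nu^2\lesssim\tilde\nu$. The local equations are isotropic, so we may rotate the coordinates to have $\vartheta(r)=0$.

Let $\langle y\rangle=\max(y,1/y)$. For a function $f$ of $x$ and $j=1,\dots,4$, define

$$
[f]_j=\sup_{0<R\le2}\langle R/r\rangle^{-j/8}\operatorname{osc}_Rf,\qquad \|f\|_j=|f(r)|+[f]_j.
$$

Summing over dyadic scales gives

$$
|f(x)-f(r)|\lesssim\langle|x|/r\rangle^{j/8}[f]_j,\qquad \|f_1f_2\|_{j+k}\lesssim\|f_1\|_j\|f_2\|_k.\tag{3.4}
$$

We call $f$ *regular* if $\|f\|_{C^{1/2}[-4,4]}\lesssim1$. In that case $[f]_j\lesssim r^{j/8}$.

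**Lemma 3.1 (Geometry).** *On the arc $|x|\le4$, every chord has at least $3/4$ of the length of its subarc. Moreover $r'/r=\frac12+O(\delta)$, and for $0<\xi'\le1$,*

$$
\langle\xi'/\xi\rangle^{1/2}\lesssim\langle x(\xi')/r\rangle\lesssim\langle\xi'/\xi\rangle^2,\qquad
\nu(\xi')\lesssim\langle x(\xi')/r\rangle^{1/8}\nu,\qquad r^{1/8}\lesssim\xi^{1/16}.\tag{3.5}
$$

*Finally,*

$$
[\vartheta+m\operatorname{sgn}]_1\lesssim\tilde\nu,\qquad \|\vartheta\|_1\lesssim\nu.\tag{3.6}
$$

*Proof.* By (B2) and (B4), the function $\log\partial_\xi z-i\hat\vartheta$ changes by $O(\delta)$ per dyadic scale. A chord divided by its arc length is an average of $e^{i\vartheta}$, and this gives the first claim. We also obtain $x(\xi)=\xi|\partial_\xi z(\xi)|(1+O(\delta))$, and hence the statements about $r'/r$ and $x(\xi')/r$. In particular, oscillations in $\xi$ and in $x$ are comparable, up to passing to adjacent scales.

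Since $\alpha\le\delta$, (B1) gives

$$
|m(\xi')-m|\lesssim\delta m\langle\xi'/\xi\rangle^{1/16},\qquad e^{|\Phi(\xi')|}\lesssim(\xi')^{-C\delta}.
$$

This completes (3.5). By (B3) and the form of $\vartheta_0$,

$$
\operatorname{osc}_{\xi'}\big(\vartheta+m(\xi')\operatorname{sgn}\big)\lesssim\delta m(\xi')+(\xi')^{1/16}.
$$

On scales of order one, the oscillation of $\vartheta$ is bounded by (B4). These bounds imply (3.6). $\square$

The energy estimate and (S) now bound $\nabla u$ in the piecewise $C^{1/2}$ norm near $\Gamma$, outside any fixed neighborhood of the tip.

Near the tip, introduce the stress potential $\psi$ by $\partial_1\psi=\sigma e_2$ and $\partial_2\psi=-\sigma e_1$. The pair $(u,\psi)$ is continuous across $\Gamma$. In each phase, $\partial_2(u,\psi)=N\partial_1(u,\psi)$ for a constant real $4\times4$ matrix $N$ with eigenvalues $\pm i$; see (A.1). We use the index $+$ for the ersatz phase and $-$ for the material. We also allow $N$ to be the scalar $i$.

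Let $E^\pm(N)$ be the generalized eigenspaces of $N$ for $\pm i$, and let $\mathcal J$ act as $\pm i$ on $E^\pm(N)$. Write $(y_1+iy_2)_N=y_1I+y_2N$.

Let $\zeta$ be a smooth radial cutoff centered at the tip, equal to $1$ on the unit disc and supported in the disc of radius $2$. Its restriction to $\Gamma$ is supported in $|x|<3$. With $z$ parametrized by arc length and $\Delta=(z(x')-z(x))/(x'-x)$, define

$$
Hf(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{(\zeta f)(x')}{x-x'}\,dx',\qquad
\mathcal Kf(x)=\frac1\pi\int K(x,x')(\zeta f)(x')\,dx',\qquad
K=\frac{\Delta_N^{-1}\big(e^{i\vartheta(x')}-\Delta\big)_N}{x'-x}.
$$

These operators split the Cauchy integral on $\Gamma$:

$$
\frac1\pi\,\mathrm{p.v.}\!\int\big(z(x')-z(x)\big)_N^{-1}\big(e^{i\vartheta(x')}\big)_N(\zeta f)(x')\,dx'=-Hf+\mathcal Kf.\tag{3.7}
$$

**Lemma 3.2 (Cauchy integrals).**

*(i) Let $F$ be a constant vector of norm one, or the trace of $\partial_1(u,\psi)$ from the side $\pm$. Then $HF\pm\mathcal JF-\mathcal KF$ is regular.*

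*(ii) For $j\le4$ in the first estimate and $j\le3$ in the second,*

$$
[Hf]_j\lesssim[f]_j+r^{j/8}|f(r)|,\qquad [\mathcal Kf]_{j+1}\lesssim\nu[f]_j+r^{(j+1)/8}|f(r)|.
$$

*(iii) We have $|H\vartheta(r)|\lesssim r^{-1/8}$ and $[HH\vartheta+\vartheta]_4\lesssim\nu^2$.*

*(iv) With $k=\frac2\pi\log2$,*

$$
\vartheta(r')-\vartheta(r)=O(\tilde\nu),\qquad H\vartheta(r')-H\vartheta(r)=km+O(\tilde\nu).
$$

*Proof.* (i) Since $\partial_2F=N\partial_1F$, the form $(y-z(x))_N^{-1}\,dy_N\,F(y)$ is closed. The integral of $y_N^{-1}dy_N$ over any positively oriented half circle is $\pi\mathcal J$, by oddness and the functional calculus. Stokes' theorem on the side $\pm$ therefore shows that (3.7), with $f=F$, equals $\pm\mathcal J\zeta F$ plus an area integral. That integral is the convolution of $y_N^{-1}$ with a function bounded by $C|\nabla\zeta||F|\lesssim1$, so it is regular. The function $(1-\zeta)F$ is also regular.

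(ii) The function $H1$ is regular. By (i), $\mathcal K$ also maps unit constants to regular functions. We may thus assume that $f(r)=0$. Fix $R$, and split $f$ by a smooth dyadic partition of unity into pieces supported in the sets $I_{R'}$.

For $H$, the piece at scale $R'$ contributes at most

$$
C\langle R'/R\rangle^{-1}\langle R'/r\rangle^{j/8}[f]_j
$$

to $\operatorname{osc}_RHf$. For $R'\ll R$ and $R'\gg R$ this follows from the size and the derivative of the kernel. For $R'\simeq R$ it is the boundedness of the Hilbert transform on $C^{1/2}$. Summing over $R'$ gives the first estimate.

For $\mathcal K$, put $o=\nu\langle R/r\rangle^{1/8}$. By (3.6), $|\vartheta(y)-\vartheta(R)|\lesssim o\langle|y|/R\rangle^{1/8}$. Recall that $\Delta$ is the average of $e^{i\vartheta}$ between $x$ and $x'$, and that $|\Delta|\ge3/4$. Hence

$$
|K|+|x-x'|\,|\partial_xK|\lesssim o\,\frac{\langle|x|/R\rangle^{1/8}+\langle|x'|/R\rangle^{1/8}}{|x-x'|}.
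$$

When $|x|\simeq|x'|\simeq R$, the right-hand side can be replaced by $oR^{-1/2}|x-x'|^{-1/2}$. A kernel with these bounds maps $L^\infty$ to $C^{1/2}$; see [11, Lemma 3.1]. Thus the piece at scale $R'$ contributes at most

$$
Co\,\langle R'/R\rangle^{-7/8}\langle R'/r\rangle^{j/8}[f]_j
$$

to $\operatorname{osc}_R\mathcal Kf$. Summing gives the second estimate.

(iii) The first bound follows from $|\vartheta(x)|\lesssim\langle|x|/r\rangle^{1/8}$ and $\operatorname{osc}_r\vartheta\lesssim1$. If $H_0$ is the Hilbert transform without cutoff, then

$$
HH\vartheta=-\zeta\vartheta-H_0\big((1-\zeta)H_0(\zeta\vartheta)\big).
$$

Hence $r^{1/8}(HH\vartheta+\vartheta)$ is regular, and $[HH\vartheta+\vartheta]_4\lesssim r^{3/8}\lesssim\nu^2$.

(iv) The function $H\operatorname{sgn}-\frac2\pi\log|x|$ is regular. Now use (3.6), part (ii), and $r'/r=\frac12+O(\delta)$. $\square$

### 3.3. Expansion of the state

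**Lemma 3.3 (Linear response with a quadratic error).** *There are constant matrices $\mathbf B$ and $\mathbf B'$ such that*

$$
[\varphi]_1\lesssim\nu\Lambda,\qquad
\big[\varphi-\mathbf B\varphi(r)\,H\vartheta-\mathbf B'\varphi(r)\,\vartheta\big]_2\lesssim\nu^2\Lambda.\tag{3.8}
$$

*The vector $\mathbf B\varphi$ does not depend on $\omega$, and $\mathbf B$ acts on the coordinates $X$ as $B$. With $p=X(r)\cdot BX(r)$,*

$$
[g]_2\lesssim\nu\Lambda^2,\qquad [g-2p\,H\vartheta]_2\lesssim\nu^2\Lambda^2.\tag{3.9}
$$

*Proof.* Let $f$ be the arc length derivative of $(u,\psi)$ along $\Gamma$, in Cartesian components. Then $\varphi$ consists of the components of $f$ in the moving frame, and $f(r)=\varphi(r)$. The traces of $\partial_1(u,\psi)$ are $F_\pm=(\cos\vartheta+N_\pm\sin\vartheta)^{-1}f$. By Taylor's formula and (3.4),

$$
[F_\pm]_1\lesssim[f]_1+\nu\Lambda,\qquad
\|F_\pm-f+\vartheta N_\pm\varphi(r)\|_2\lesssim\nu[f]_1+\nu^2\Lambda.
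$$

Lemma 3.2 gives $[HF_\pm\pm\mathcal J_\pm F_\pm]_2\lesssim\nu[f]_1+\nu^2\Lambda$. When we subtract these two relations, $Hf$ cancels:

$$
\Big[(\mathcal J_++\mathcal J_-)f-(N_+-N_-)\varphi(r)\,H\vartheta-(\mathcal J_+N_++\mathcal J_-N_-)\varphi(r)\,\vartheta\Big]_2\lesssim\nu[f]_1+\nu^2\Lambda.\tag{3.10}
$$

The matrix $\mathcal J_++\mathcal J_-$ is invertible (see the Appendix). In particular, $\operatorname{osc}_rf\lesssim\nu(\Lambda+[f]_1)$.

Apply this inequality at another scale $R$, and denote the value of $\nu$ there by $\nu_R$. The seminorm centered at $R$ is at most $\langle R/r\rangle^{1/8}[f]_1$. Together with (3.4) and (3.5), this gives

$$
\langle R/r\rangle^{-1/8}\operatorname{osc}_Rf\le C\nu\Lambda+C\nu_R[f]_1.
$$

Fix $r_0$ so that $C\nu_R\le1/2$ for $R\le r_0$ and small $\delta$. For $R\ge r_0$, the left-hand side is $O(r^{1/8})$ by (S). Since $[f]_1<\infty$ by Theorem 2.1, we conclude that $[f]_1\lesssim\nu\Lambda$.

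Insert this bound into (3.10) and pass to the moving frame. This proves (3.8). The matrices are computed in the Appendix. That computation gives the stated properties of $\mathbf B$, and shows that $\mathbf B'$ acts on $X$ as a skew-symmetric matrix. Finally, expand

$$
g=|X(r)|^2+2X(r)\cdot(X-X(r))+|X-X(r)|^2.
$$

The term proportional to $\vartheta$ vanishes by skew-symmetry, and (3.9) follows. $\square$

We next follow the state through the dyadic scales. Below, $\sum'$ denotes the sum over the labels $2\xi,4\xi,\dots$ that do not exceed $1$, and $S(\xi)=\sum'm$.

**Lemma 3.4 (Amplification across scales).** *For $0<\xi\le1$,*

$$
e^{cS(\xi)}\lesssim\Lambda\lesssim e^{CS(\xi)}\le\xi^{-C'\delta},\qquad
{\sum}'m\Lambda^2\lesssim\Lambda^2,\qquad
2|BX|^2-|X|^2\ge c\Lambda^2-C.\tag{3.11}
$$

*There is a fixed $\xi_*>0$ such that $\tau\gtrsim\Lambda$ for $\xi\le\xi_*$.*

*Proof.* For $\xi\ge\xi_*$ all quantities are bounded, by (S). Let $\xi_j=2^{-j}\xi_0$ with $\xi_0\in(\xi_*/2,\xi_*]$, and index all quantities by $j$. By (3.8) and Lemma 3.2(iv),

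$$
\varphi_{j+1}=\varphi_j+km_j\mathbf B\varphi_j+O(\tilde\nu_j\Lambda_j).\tag{3.12}
$$

The eigenvalues of $\mathbf B$ are those of $B$ together with $0$. Thus $b$ is simple and exceeds the others, and the coordinate $\tau$ is its left eigenvector. Write $\varphi=\tau v+\varphi^\perp$, where $\mathbf Bv=bv$ and $\varphi^\perp$ has zero $\tau$-component. The $e$- and $s$-components of $v$ vanish. In a suitable Euclidean norm there is $b'\in(0,b)$ such that $|(I+h\mathbf B)\varphi^\perp|\le(1+b'h)|\varphi^\perp|$ for small $h\ge0$.

Set $\rho_j=(1+|\varphi_j^\perp|)/\tau_j$. We first check the starting values. For fixed $\xi_*$ and $\delta\to0$, the curves satisfying (B1)–(B4) converge uniformly to $\hat z$, and their states converge in $H^1$. By (S) and the Arzelà–Ascoli theorem, $\varphi\to\hat\varphi$ uniformly on $[\xi_*/2,1]$. Since $\hat\tau(0)>0$, taking first $\xi_*$ and then $\delta$ small gives

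$$
K_0^{-1}\le\tau_0\le K_0,\qquad \rho_0\le K_0,
$$

with $K_0$ depending only on $\hat\varphi(0)$.

As long as $0<\rho_j\le2K_0$, (3.12) implies

$$
\log\frac{\tau_{j+1}}{\tau_j}=kbm_j+O(\tilde\nu_j),\qquad \rho_{j+1}\le(1-cm_j)\rho_j+C\tilde\nu_j,
$$

with constants independent of $\xi_*$. Writing $S_j=\sum_{l<j}m_l$, we obtain

$$
\rho_j\le K_0e^{-cS_j}+C\delta+C\xi_*^{1/16}.\tag{3.13}
$$

By induction these bounds hold for all $j$. Hence $\Lambda_j\simeq\tau_j$, and

$$
e^{c(S_j-S_l)}\lesssim\tau_j/\tau_l\lesssim e^{C(S_j-S_l)}\qquad(l\le j).
$$

Together with $m_j\le\delta$, this gives the first two assertions of (3.11).

For the third, note that

$$
2|BX|^2-|X|^2\ge\big((2b^2-1)c_\tau-C\rho_j^2\big)\tau_j^2.
$$

By (3.1) and (3.13), the right-hand side is at least $c\Lambda_j^2$ once $S_j$ exceeds a fixed constant, provided $\xi_*$ and $\delta$ are small. When $S_j$ is below that constant, $\Lambda_j$ is bounded. $\square$

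### 3.4. Expansion of the velocity

**Lemma 3.5 (Growth rate of the slope).** *The quantities $\|V\|_{H^1(D)}$, $|\ell|$, $\|V\|_{L^\infty(\Gamma)}$ and $\|V\circ z\|_{C^{1,1/2}(\Sigma\setminus(-1/2,1/2))}$ are bounded. For $0<\xi\le1$,*

$$
\operatorname{osc}_\xi w+\operatorname{osc}_\xi q\lesssim\nu\Lambda^2,\qquad
\operatorname{osc}_\xi\big(\operatorname{Im}w-q(\xi)\vartheta\big)\lesssim\nu^2\Lambda^2,\tag{3.14}
$$

$$
cm\Lambda^2-Cm-C\xi^{1/32}\le q(\xi/2)-q(\xi)\le Cm\Lambda^2+C\xi^{1/32},\tag{3.15}
$$

$$
c\Lambda^2-C\le q(\xi)\le C\Lambda^2.\tag{3.16}
$$

*Proof.* By (3.8) and (3.11), $g\lesssim|x|^{-C\delta}$ near the tip, so $g$ is bounded in $L^2(\Gamma)$. Testing with a fixed smooth extension of the normal of $\hat z$ shows that $a(V_1,V_1)\gtrsim1$. Thus (2.4) bounds $\|V\|_{H^1}$ and $|\ell|$.

Put $G=g-\ell$, and subtract from $V$ the single layer potential

$$
V^0(y)=-\frac1{2\pi}\int\log|y-z(x')|\,(\zeta G)(x')\,ie^{i\vartheta(x')}\,dx'.
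$$

Near the tip, the Laplacian of $V-V^0$ is a multiple of $V$. The difference is therefore bounded in $W^{2,4}\subset C^{1,1/2}$ there. Away from the tip, (S) applies. This proves the first sentence of the lemma. Differentiating $V^0$ and using (3.7) with $N=i$, we find that, up to regular functions,

$$
P=-\frac i4(H-\mathcal K)G,\qquad \bar Q=\frac i4(H-\mathcal K)\big(Ge^{-2i\vartheta}\big).
$$

Write $f_1\equiv f_2$ if $[f_1-f_2]_4\lesssim\nu^2\Lambda^2$. By (3.4) and (3.9),

$$
\|Ge^{-2i\vartheta}-G+2iG(r)\vartheta\|_3\lesssim\nu^2\Lambda^2,\qquad [Ge^{-2i\vartheta}]_3\lesssim\nu\Lambda^2.
$$

Both terms containing $\mathcal K$ are therefore $\equiv0$, by Lemma 3.2(ii). Also, (3.9) and Lemma 3.2(ii)–(iii) give $HG\equiv2p\,HH\vartheta\equiv-2p\vartheta$. Hence

$$
P\equiv\frac i2\,p\,\vartheta,\qquad Q\equiv\frac i2\,p\,\vartheta+\frac12\,G(r)\,H\vartheta.\tag{3.17}
$$

For small $\delta$ we have $\xi^{1/16}\Lambda^2\lesssim\xi^{1/32}$. By (3.17), $|Q|$ changes by at most $C(m\Lambda^2+\xi^{1/32})$ between $\xi$ and $\xi/2$. Summing and using (3.11) yields $|Q(r)|\lesssim\Lambda^2$. Consequently, on scales comparable to $r$,

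$$
Qe^{-2i\vartheta}=Q-2iQ(r)\vartheta+(\text{a function of oscillation }O(\nu^2\Lambda^2)).
$$

Combined with (3.17), this shows that the coefficient of $\vartheta$ in $\operatorname{Im}w$ is $p-2\operatorname{Re}Q(r)=q(\xi)$. The term containing $H\vartheta$ is real and does not contribute. With (3.8), this proves (3.14).

By (3.12), (3.17) and Lemma 3.2(iv),

$$
q(\xi/2)-q(\xi)=km\big(2|BX|^2-|X|^2+\ell\big)+O(\tilde\nu\Lambda^2),
$$

where $X$ is evaluated at $r$. For small $\delta$, (3.11) now gives (3.15).

The upper bound in (3.16) follows from $|Q(r)|\lesssim\Lambda^2$. For the lower bound, sum (3.15) to get $q(\xi)\ge c\sum'm\Lambda^2-CS(\xi)-C$. By (3.8), $\Lambda^2$ changes by at most $C(m\Lambda^2+\xi^{1/32})$ per scale, so $\sum'm\Lambda^2\ge c\Lambda^2-C$. Finally, $S(\xi)\lesssim1+\log\Lambda$ by (3.11). $\square$

**Remark 3.6.** In the increment of $q$, the term $2|BX|^2$ describes steepening by the stress concentration. The term $-|X|^2$ describes flattening by the strain of the extended velocity. Inequality (3.1) says that steepening wins for the shear mode.

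## 4. Proof of the breakdown theorem

Fix $\delta$ so small that the lemmas of Section 3 hold and that $C\delta\le1/2$ for the finitely many constants occurring below. We may assume that $T\le\delta^2$. We shall choose $L$ depending on $T$, and then $\alpha_0$ so that $\bar m=L\alpha\le T$.

**Lemma 4.1 (The slope remains small).** *Assumptions (B1)–(B4) hold for all $t<\min(T,T^*)$. On this time interval, for $0<\xi\le1$,*

$$
m(\xi,t)\lesssim\alpha+\bar m\xi^\alpha+T\xi^{1/32},\tag{4.1}
$$

$$
\log\frac{m(\xi/2,t)}{m(\xi,t)}\le-\alpha\log2+Cm(\xi,t)+C\xi^{1/32}.\tag{4.2}
$$

*Proof.* The assumptions hold strictly at $t=0$. By Theorem 2.1, the supremum over $\xi$ of the ratio of the two sides of each inequality is continuous in time. It thus suffices to assume them on $[0,t]$ and improve each by a factor $1/2$.

*Time integrals.* Since $\partial_tm=qm$ and $q\ge-C$, we have $m(\xi,t')\lesssim m(\xi,t)$ for $t'\le t$. Multiply (3.16) by $m$ and integrate in time. This gives

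$$
c\big(m(\xi,t)-\bar m\xi^\alpha\big)\le\int_0^t(m\Lambda^2)(\xi,t')\,dt'\le Cm(\xi,t).\tag{4.3}
$$

By (3.3),

$$
\log\frac{m(\xi/2,t)}{m(\xi,t)}=-\alpha\log2+\int_0^t\big(q(\xi/2,t')-q(\xi,t')\big)\,dt'.
$$

Insert (3.15) and (4.3). The upper bounds give (4.2). Since $T$ is small, the lower bounds give

$$
\log\frac{m(\xi/2,t)}{m(\xi,t)}\ge c\,m(\xi,t)-C\big(\alpha+\bar m\xi^\alpha+T\xi^{1/32}\big).\tag{4.4}
$$

*Bound on the slope.* Suppose that the right-hand side of (4.4) is nonnegative at some $\xi$. Then $m(\xi/2,t)\ge m(\xi,t)$, so the right-hand side is also nonnegative at $\xi/2$. By induction, $m(2^{-j}\xi,t)\ge m(\xi,t)>0$ for all $j$. But $\Phi(\cdot,t)$ is bounded for $t<T^*$, so $m(2^{-j}\xi,t)\to0$. This contradiction proves (4.1). In particular $m\lesssim T\le\delta^2$.

*Improvement of the assumptions.* By (3.11) and (4.3),

$$
\int_0^t\nu\Lambda^2\,dt'\lesssim m+T\lesssim\delta^2.
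$$

Together with (3.2), (3.14) and $|q(1)|\lesssim1$, this improves (B1) and (B2). The left-hand side of (B4) is $O(T)$ by Lemma 3.5.

For (B3), fix $\xi$ and note that

$$
\partial_t\big(e^{-\Phi(\xi)}\vartheta\big)=e^{-\Phi(\xi)}\big(\operatorname{Im}w-q(\xi)\vartheta\big).
$$

By (3.14), and since $e^{-\Phi}m=\bar m\xi^\alpha$,

$$
\operatorname{osc}_\xi\big(e^{-\Phi(\xi)}\vartheta-\vartheta_0\big)
\lesssim\int_0^te^{-\Phi}\big(m^2+\xi^{1/8}\big)\Lambda^2\,dt'
\lesssim\bar m\xi^\alpha\,m(\xi,t)+T\xi^{1/8-C\delta}.
$$

Multiply by $e^{\Phi(\xi,t)}\lesssim\xi^{-C\delta}$. The left-hand side of (B3) is then at most $C(m^2+T\xi^{1/16})\le C\delta^2(m+\xi^{1/16})$. This improves (B3). $\square$

*Proof of Theorem 2.2.*

**Step 1: the existence time.** Let $n=\lceil1/\alpha\rceil$ and $\xi_n=2^{-n}$, and let $t<\min(T,T^*)$. Since $q\ge-C$, we have $m(\xi,t)\gtrsim\bar m$ for $\xi_n\le\xi\le1$. Hence $S(\xi_n)\gtrsim n\bar m\ge L$. By (3.11) and (3.16),

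$$
q(\xi_n,t)\ge ce^{cL}-C.
$$

On the other hand, $\xi_n^{1/32}\lesssim\alpha$, so (4.1) gives $m(\xi_n,t)\lesssim\bar m\lesssim m(\xi_n,0)$. This means that $\Phi(\xi_n,t)\le C$, and therefore

$$
t\,(ce^{cL}-C)\le C.
$$

Choose $L$ so large that this forces $t\le T/2$. Then $T^*\le T/2$. At time zero $S(\xi)\lesssim L$ for all $\xi$, so $\max_{\Gamma_0}g\lesssim e^{CL}$, independently of $\alpha$.

**Step 2: the limit curve.** By Lemma 3.5, $\partial_tz$ is bounded on $\Sigma$. Away from $\xi=0$ it is bounded in $C^{1,1/2}$, and $q$ is bounded as well. Hence $z$, $\vartheta$ and $m$ have limits as $t\uparrow T^*$, in the sense stated in (b). The limit $z^*$ is injective by the chord estimate of Lemma 3.1 and (B4).

With the constant $C$ of (4.2), choose $c_1$ and $\xi_\alpha$ so that $Cc_1=\frac14\log2$ and $C\xi_\alpha^{1/32}\le\frac\alpha4\log2$. We claim that

$$
m(\xi,T^*)\ge c_1\alpha\qquad\text{for }0<\xi\le\xi_\alpha.\tag{4.5}
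$$

If this fails at some $\xi$, then (4.2) and induction give $m(2^{-j}\xi,t)\le2^{-j\alpha/2}c_1\alpha$ for all $j$ and all $t$ near $T^*$. By (B1), $S$ is then bounded uniformly in label and time. So are $\Lambda$, $q$ and $\Phi$, by (3.11) and (3.16).

Thus $m(\xi')=O((\xi')^\alpha)$, now with a constant depending on $\alpha$, and (3.14) bounds $w$ in $C^\alpha_w$. By (3.2), $\log(\partial_\xi z/\partial_\xi z_0)$ converges in $C^\alpha_w$ as $t\uparrow T^*$. So $z$ converges in $C^{1,\alpha}_w$ to an embedding, and Theorem 2.1 continues the solution beyond $T^*$. This contradiction proves (4.5).

By (3.6),

$$
\vartheta(-\xi)-\vartheta(\xi)=2m\,(1+O(\delta))+O(\xi^{1/16}).
$$

Together with (4.1) and (4.5), this proves (b). In particular, $z^*$ is not a $C^1$ embedding. Therefore $T^*$ is also the maximal existence time in $C^{1,\alpha}$.

**Step 3: stress and velocity.** The bounds on $V$ and $\ell$ in (a) are part of Lemma 3.5. By (4.5),

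$$
\Phi(\xi,T^*)=\log\frac{m(\xi,T^*)}{\bar m\xi^\alpha}\to\infty\qquad\text{as }\xi\to0.
$$

For $\xi\le\xi_*$ we have $q\lesssim\Lambda^2\lesssim\tau^2\lesssim g$. Hence $\int_0^{T^*}\max_{\Gamma_t}g\,dt=\infty$. The normal derivative of $V$ has a jump of size $|g-\ell|$ across $\Gamma$, so the second integral in (a) diverges too.

Finally, the states converge in $H^1$ as $t\uparrow T^*$. By (S), the traces $\varphi$ converge locally uniformly away from the tip. Lemma 3.4 and (4.5) then give, for small $\xi$,

$$
\tau(\xi,T^*)\gtrsim e^{cS(\xi,T^*)}\gtrsim(\xi_\alpha/\xi)^{c\alpha}.
$$

By Lemma 3.1, $|z^*(\xi)-z^*(0)|\gtrsim\xi^2$. After decreasing $c$, this proves (c). $\square$

## 5. Conclusion

For planar compliance minimization with a sharp interior interface, the volume-controlled $H^1$ level-set flow is locally well posed in $C^{1,\alpha}$. When $\lambda_L\ge0$, $\eta\le1/5$ and $\alpha$ is small, it is not globally well posed. Near every smooth design with nonzero shear traction, there are designs from which the flow conserves the volume, lowers the compliance, and creates an infinite stress in arbitrarily short time. The Lipschitz bound on the velocity is therefore a genuine hypothesis in this class.

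The singular solutions have small Hölder exponents, and the theorem does not concern a fixed positive smoothing width. Whether a $C^\infty$ design can break down in finite time remains open, as does the continuation of the flow past $T^*$.

## Appendix. Derivations of the interface coefficients

*Derivation of (2.1).* Differentiate the pulled-back state equation in the proof of Theorem 2.1. This gives $dJ(\Omega;W)=-\int_D\mathcal E:\nabla W\,dx$ for $W$ supported near $\Gamma$, where $\mathcal E=(\sigma:\varepsilon(u))I-2\nabla u^T\sigma$. The tensor $\mathcal E$ is divergence free in each phase and continuous up to $\Gamma$. The component $\mathbf t\cdot\mathcal E\mathbf n=-2\sigma\mathbf n\cdot\partial_{\mathbf t}u$ has no jump. By Hooke's law,

$$
\mathbf n\cdot\mathcal E\mathbf n=M_\eta E'e^2-\frac{s^2}{M_\eta(\lambda_L+2\mu_L)}-\frac{\tau^2}{M_\eta\mu_L}+\frac{2\lambda_L\,es}{\lambda_L+2\mu_L}+2\tau\omega.
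$$

Its jump is $g$, and integration by parts gives (2.1). $\square$

*Derivation of $\mathbf B$ and $\mathbf B'$.* Hooke's law gives

$$
N(e,\omega,\tau,s)=\Big(\frac{\tau}{M_\eta\mu_L}-\omega,\ \ \frac{s/M_\eta-\lambda_Le}{\lambda_L+2\mu_L},\ \ -M_\eta E'e-\frac{\lambda_Ls}{\lambda_L+2\mu_L},\ \ -\tau\Big).\tag{A.1}
$$

Hence $(N_+-N_-)\varphi=(d_u,d_\psi)$, where $d_u=(c_\tau\tau,c_ss)$ and $d_\psi=(c_ee,0)$. Let

$$
\Pi=\begin{pmatrix}0&-i\\ i&0\end{pmatrix},\qquad
Z=\frac{(\kappa+1)I+(\kappa-1)\Pi}{4\mu_L},\qquad Z_\eta=Z+\bar Z/\eta.
$$

Substitution into (A.1) shows that $N_-$ preserves the space $\{(iZy,y):y\in\mathbb C^2\}$. It acts on $y$ by $\left(\begin{smallmatrix}-2i&-1\\-1&0\end{smallmatrix}\right)$, which has the double eigenvalue $-i$. By conjugation and scaling,

$$
E^-(N_-)=\{(iZy,y)\},\qquad E^+(N_+)=\{(-i\bar Zy/\eta,y)\}.
$$

These spaces intersect trivially, because $Z_\eta$ is positive definite. If a real vector $v$ satisfies $(\mathcal J_++\mathcal J_-)v=0$, then $v-i\mathcal J_+v=v+i\mathcal J_-v$ lies in both spaces, and so $v=0$. Thus the real matrix $\mathcal J_++\mathcal J_-$ is invertible.

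Define $\hat f$ by $\hat f-N_-\varphi\in E^-(N_-)$ and $\hat f-N_+\varphi\in E^+(N_+)$. Then

$$
(\mathcal J_++\mathcal J_-)\hat f=(\mathcal J_+N_++\mathcal J_-N_-)\varphi-i(N_+-N_-)\varphi.
$$

By (3.10), the linear part of $f$ is therefore $(\operatorname{Re}\hat f)\,\vartheta-(\operatorname{Im}\hat f)\,H\vartheta$. Solving the two conditions gives

$$
\hat f=N_-\varphi+(iZy,y),\qquad y=-iZ_\eta^{-1}d_u+(I-ZZ_\eta^{-1})d_\psi.
$$

All the $2\times2$ matrices here are real combinations of $I$ and $\Pi$. Write

$$
Z_\eta^{-1}=l_0I+l_1\Pi,\qquad ZZ_\eta^{-1}=h_0I+h_1\Pi,\qquad Z(I-ZZ_\eta^{-1})=n_0I+n_1\Pi.
$$

Evaluating on the two eigenspaces of $\Pi$, with $d=(\kappa+\eta)(1+\kappa\eta)$, we find

$$
l_0=\frac{\mu_L\eta(\kappa+1)(1+\eta)}{d},\qquad
h_1=\frac{\eta(\kappa^2-1)}{2d},\qquad
n_0=\frac{\kappa(\kappa+1)(1+\eta)}{4\mu_Ld}.
$$

Passing to the moving frame adds $(\omega,-e,s,-\tau)\,\vartheta$. The resulting coefficients are as follows.

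| Component | Coefficient of $H\vartheta$ | Coefficient of $\vartheta$ |
|---|---|---|
| $e$ | $-n_0c_ee+h_1c_ss$ | $(\mu_L^{-1}+h_0c_\tau)\,\tau$ |
| $s$ | $h_1c_ee+l_0c_ss$ | $(l_1c_\tau-2)\,\tau$ |
| $\tau$ | $l_0c_\tau\tau$ | $\big((1-h_0)c_e-E'\big)e+\big(\tfrac{2\mu_L}{\lambda_L+2\mu_L}-l_1c_s\big)s$ |

The vector $\operatorname{Im}\hat f$ depends only on $(d_u,d_\psi)$, and hence not on $\omega$. Since $\lambda_L+2\mu_L=\mu_L(\kappa+1)/(\kappa-1)$, the middle column becomes the matrix $B$ in the coordinates $X$.

Finally, multiply the entries of the last column by $c_ee$, $c_ss$ and $c_\tau\tau$, and add. The terms containing $h_0$ and $l_1$ cancel, leaving

$$
\Big(\frac{c_e}{\mu_L}-\eta E'c_\tau\Big)e\tau+\Big(\frac{2\mu_Lc_\tau}{\lambda_L+2\mu_L}-2c_s\Big)s\tau=0.
$$

Thus $\mathbf B'$ acts on $X$ as a skew-symmetric matrix. $\square$
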